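# Dichotomous search in networks: the trade-off between queries and travel

Claude

*Autonomous unpublished manuscript*

**Abstract:** An object is hidden at a vertex of a known undirected network with $n$ vertices and edges of unit length. A query, which can be placed only where the searcher stands, reveals the first edge of a shortest path to the object. The stretch of a policy is the largest ratio of the distance it travels to the initial distance from the object. We determine, within constant factors, the number of queries that deterministic policies need on the worst network, for every stretch between $1+n^{-1/4}$ and $\sqrt n$. Any fixed stretch above 1 takes $\Theta(\log^2 n)$ queries, and $O(\log n)$ queries force stretch $n^{\Omega(1)}$. A randomized policy that knows how ties between shortest paths are broken attains stretch $1+\varepsilon$, $0<\varepsilon\le1$, with $O(\varepsilon^{-1}\log n)$ queries, both in expectation. Without this knowledge, $O(\log n)$ queries force polynomial stretch on some networks even for randomized policies.

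**Keywords:** Dichotomous search, travel costs, binary search in graphs, competitive analysis

## 1. Introduction

A fault occurs in a buried network of cables. At any point a technician can dig, attach an instrument, and read the direction from which a signal from the fault arrives first. Both digging and walking are expensive. The technician would like to dig about as seldom as a binary search does, and to walk little more than someone who already knows where the fault is.

Hassin and Hotovely (1992) studied this problem for an object distributed uniformly on a line of length $n$, with a price $c_Q$ per query and $c_T$ per unit distance. They measured policies against the lower bound $\frac12c_Tn+c_Q\log n$, in which each resource is minimized separately. On a line the two goals are compatible up to constant factors. Doubling the step and then bisecting, as in Bentley and Yao (1976), finds an object at distance $d$ with $O(\log n)$ queries and $O(d)$ travel. Emamjomeh-Zadeh, Kempe and Singhal (2016) proved that $\log n$ queries identify the object in *every* undirected network when travel is free. We ask whether the two goals remain compatible there.

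The main result is that for deterministic policies they are far from compatible. Let $Q(n,\lambda)$ be the number of queries needed on the worst network with at most $n$ vertices and unit edges, if the travel may never exceed $\lambda$ times the distance to the object. We call $\lambda$ the stretch, and prove that

$$Q(n,1+\varepsilon)=\Theta\left(\frac{\log^2n}{\varepsilon}\right),\qquad n^{-1/4}\le\varepsilon\le1,\tag{1.1}$$

$$Q(n,\lambda)=\Theta\left(\frac{u\log n}{\log\min\{u,\lambda\}}\right),\qquad 2\le\lambda\le\sqrt n,\quad u=\frac{\log n}{\log\lambda}.\tag{1.2}$$

Thus a searcher who is allowed $K\log n$ queries, for a large constant $K$, may have to walk $n^{\Theta(1/(K\log K))}$ times the direct distance.

The conflict disappears if the searcher can randomize and also knows which direction is reported when there are several shortest paths. Then $O(\varepsilon^{-1}\log n)$ expected queries give expected stretch $1+\varepsilon$ on every network. For $n^{-1/2}\le\varepsilon\le1$ this many are needed already on a line. Both conditions matter: if either is dropped, $O(\log n)$ queries force stretch $n^{\Omega(1)}$ on some networks.

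Section 2 treats randomized policies. Section 3 treats deterministic policies based on exponential weights, which give the upper bound in (1.1). Section 4 treats screening policies, which give the upper bound in (1.2). Section 5 contains the matching lower bounds. Two proofs are deferred to the Appendix.

Dichotomous search is surveyed by Hassin and Sarid (2018). Travel costs on a line are also considered by Murakami (1976), Hu and Wachs (1987), and Lipor et al. (2017). Direction queries without travel costs are studied on trees by Onak and Parys (2006) and by Dinitz and Dong (2026), and on graphs by Deligkas, Mertzios and Spirakis (2019). Boczkowski et al. (2021) study both moves and queries on trees with permanently faulty directions. Banerjee et al. (2023) minimize travel when a distance prediction is supplied at every visited vertex. We know of no earlier determination of the trade-off between direction queries and stretch in general networks.

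Closest to our subject is the paper of Emamjomeh-Zadeh et al. Their observation that a query is informative at a local minimum of the total distance to the possible locations underlies Sections 3 and 4. We combine it with exponential weights (Littlestone and Warmuth, 1994). Section 2 borrows the random checking of a majority forecast from label efficient learning (Helmbold and Panizza, 1997), and its step size follows the additive-increase, multiplicative-decrease rule of Chiu and Jain (1989).

**Definition 1.1.** A *network* is a connected undirected graph with at most $n$ vertices, unit edges, distance function $d$, and a starting vertex $s$. It is known to the searcher. The object is at an unknown vertex $t$. A neighbor $w$ of $v$ is *correct* for $t$ if $d(w,t)=d(v,t)-1$. A *tie rule* orders the neighbors of each vertex. A query at the searcher's position $v$ ends the search if $v=t$, and otherwise returns the first correct neighbor. Nothing is learned without a query.

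**Definition 1.2.** A policy *uses $q$ queries* and *has stretch $\lambda$* if, for every $t$, the expected number of queries is at most $q$ and the expected travel is at most $\lambda d(s,t)$. An *informed* policy may depend on the tie rule. An *uninformed* policy may not, and must meet its bounds under every tie rule.

**Definition 1.3.** $Q(n,\lambda)$ is the least $q$ such that every network and tie rule admit an informed deterministic policy with $q$ queries and stretch $\lambda$.

The policies of Sections 3 and 4 work with arbitrary correct answers, so (1.1) and (1.2) hold for uninformed deterministic policies as well. We write $\log$ for the binary logarithm and $\ln$ for the natural one. Implicit constants are absolute unless stated otherwise, and $n$ is assumed to be large.

## 2. Randomized policies

We begin with the line, which provides a benchmark.

**Lemma 2.1.** *On the path $0,1,\ldots,n-1$ with $s=0$, every policy needs $\Omega(\log n)$ queries. For $n^{-1/2}\le\varepsilon\le1$, every policy with stretch $1+\varepsilon$ needs $\Omega(\varepsilon^{-1}\log n)$ queries.*

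**Proof.** A query has at most three outcomes, so a uniformly distributed object requires at least $\log_3n$ expected queries. This gives the first claim, and the second for $\varepsilon>1/12$. Let $\varepsilon\le1/12$.

Let $P$ be the random set of points queried when the object is at $n-1$, and let $t^+$ be the least element of $P$ that is at least $t$. With the same random choices, the search for $t$ agrees with this search until its first query at or beyond $t$. Its travel is therefore at least $t+2(t^+-t)$.

Take an integer $r$ with $1/\varepsilon\le r\le n/2$, and put $g=\lceil2\varepsilon r\rceil\le3\varepsilon r$. By Markov's inequality each $t\in[r,2r)$ satisfies $t^+-t<g$ with probability at least $\frac12$. The number of such $t$ is at most $g(|P\cap[r,2r)|+1)$. Hence $E|P\cap[r,2r)|\ge1/(6\varepsilon)-1$. Sum over the $\Omega(\log n)$ powers of 2 in the range of $r$. □

Now consider any network with a known tie rule. Let $S$ be the set of vertices that would have produced the answers received so far. A neighbor of the current vertex is the *forecast* if it would be the answer for more than half of $S$. The following policy keeps a step size $h$, initially 1, and has a parameter $\gamma$. Each round consists of three operations.

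1. If there is no forecast, place a query. Otherwise place one with probability $1/h$.
2. If a query contradicts the forecast, replace $h$ by $(h+1)/2$.
3. Unless the object was found, move to the answer if a query was placed and to the forecast if not. Then add $\gamma$ to $h$.

**Theorem 2.2.** *For $0<\varepsilon\le1$ and $\gamma=\varepsilon/8$, this informed policy has stretch $1+\varepsilon$ and uses $2+\log n+32\varepsilon^{-1}\ln n$ queries.*

**Proof.** Fix $t$. Call a round a *miss* if there is a forecast, it differs from the outcome a query would have, and no query is placed. In a round with such a forecast, a miss has probability $1-1/h$. The expected decrease of $h$ in operation 2 is $(h-1)/(2h)$, exactly half as much.

Let $X_j$ be the travel in the first $j$ rounds. Since $h\ge1$, the total decrease of $h$ in these rounds is at most $\gamma X_j$. The expected number of misses is therefore at most $2\gamma EX_j$. Every move that is not a miss approaches $t$, so

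$$EX_j\le d(s,t)+4\gamma EX_j .$$

Letting $j\to\infty$, the search ends almost surely and its travel $X$ satisfies $EX\le d(s,t)/(1-\varepsilon/2)\le(1+\varepsilon)d(s,t)$.

An unsuccessful query at least halves $|S|$ if there is no forecast or if the forecast is contradicted. There are at most $\log n$ such queries. In every round but the last, operation 3 raises $\ln h$ by at least $\gamma/(2h)$, where $h$ is the value at the start of the round. Each use of operation 2 lowers $\ln h$ by at most $\ln2$. Summing over these rounds,

$$\sum\frac1h\le\frac2\gamma\big(\ln(1+\gamma X)+\ln n\big).$$

By Jensen's inequality the expectation of the right-hand side is at most $(4/\gamma)\ln n$. So the rounds with a forecast contribute at most $1+(4/\gamma)\ln n$ expected queries, and the others at most $1+\log n$. □

The theorem applies in particular when shortest paths are unique, since the tie rule is then irrelevant. In general, knowledge of the tie rule cannot be dispensed with. The next theorem is proved in the Appendix, using the construction of Section 5.

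**Theorem 2.3.** *For every $K$ there is $c>0$ such that, for all large $n$, there is a network on which no uninformed randomized policy uses $K\log n$ queries and has stretch $n^c$.*

## 3. Exponential-weight policies

In this section and the next, the set $S$ of *candidates* consists of the vertices for which all the answers so far are correct. It always contains $t$. The *waste* of a walk of length $X$ from $v_0$ to $v$ is $X+d(v,t)-d(v_0,t)$. It is nonnegative and additive along a walk.

A deterministic searcher cannot expose wasted moves by random checks. Instead, we raise the weight of those candidates for which the walk has been wasteful.

**Lemma 3.1.** *Let $0<\varepsilon\le\frac14$ and let $\ell$ be a positive integer. From any vertex $v_0$ there is a deterministic procedure that runs until it has found the object or made $\ell$ moves, places $O(\varepsilon^{-1}\log n)$ queries, and wastes at most $2\varepsilon\ell$.*

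**Proof.** If $\ell\le\varepsilon^{-1}\ln n$, query before every move and follow the answer. Otherwise put $\eta=\ln n/(\varepsilon\ell)<1$ and

$$W(v)=\sum_{z\in S}e^{\eta(d(v,z)-d(v_0,z))}.$$

At $v$, move to a neighbor $w$ with $W(w)\le e^{-(1-\varepsilon)\eta}W(v)$ if there is one. If there is none, place a query.

Suppose that the answer is $w$, and that the surviving candidates carry a fraction $b$ of $W(v)$. Since the move to $w$ was not available,

$$e^{-(1-\varepsilon)\eta}<be^{-\eta}+(1-b)e^{\eta},\qquad\text{so}\qquad 1-b>\frac{e^{\varepsilon\eta}-1}{e^{2\eta}-1}\ge\frac\varepsilon7 .$$

Initially $W\le n$. After $X\le\ell$ moves and $q$ unsuccessful queries, the term of $t$ gives

$$\eta\big(d(v,t)-d(v_0,t)\big)\le\ln W(v)\le\ln n-(1-\varepsilon)\eta X-q\varepsilon/7 .$$

The waste $\omega$ therefore satisfies $\eta\omega+q\varepsilon/7\le\ln n+\varepsilon\eta\ell=2\ln n$. Both bounds follow. □

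We call this procedure a *block* of length $\ell$ and accuracy $\varepsilon$. A block that does not find the object reduces the distance to it by at least $\ell/2$. In particular, it finds every object at distance less than $\ell/2$.

**Theorem 3.2.** *For $0<\varepsilon\le1$, $Q(n,1+\varepsilon)=O(\varepsilon^{-1}\log^2n)$.*

**Proof.** Query $s$, and then run blocks of lengths $1,2,4,\ldots$ and accuracy $\varepsilon/12$. Suppose $t\neq s$, and let $X$ be the total travel at the end of some block. The lengths of the blocks begun so far add up to at most $2X+1\le3X$, so the waste is at most $\varepsilon X/2$. The waste is also at least $X-d(s,t)$. Hence $X\le(1+\varepsilon)d(s,t)\le2n$, and the search ends within $O(\log n)$ blocks. □

When the prices are known, blocks also extend the square-root term of Hassin and Hotovely to every network and every location, at the expense of a factor $\sqrt{\log n}$.

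**Corollary 3.3.** *Given $c_Q,c_T>0$, there is a deterministic policy that finds an object at any distance $d$ at a cost of at most*

$$c_Td+O\left(\sqrt{c_Qc_T\,d\log n}+c_Q\log n\right).$$

**Proof.** Take $c_T=1$ and put $c=c_Q\ln n$. Query $s$, so that we may assume $d\ge1$. Run blocks of lengths $\ell_i=2^i\lceil c\rceil$, $i\ge0$, and accuracies $\min\{\frac14,\sqrt{c/\ell_i}\}$. The waste and the query cost of block $i$ are both $O(\sqrt{c\ell_i})$. An unsuccessful block has $\ell_i\le2d$, so the last block has length $O(c+d)$. Sum the geometric series. □

## 4. Screening policies

When a large stretch is allowed, the searcher can examine rapidly growing balls around $s$. The difficulty is to rule out the nearby candidates with $o(\log n)$ queries per ball. We look for a vertex at which every answer either removes almost all the weight of the nearby candidates or removes a noticeable part of the weight of all candidates.

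**Lemma 4.1.** *Let $0<\delta\le\frac14$ and $r\ge\delta^{-1}\ln n$, and suppose that the searcher is at $s$ with candidate set $S_0$. There is a deterministic procedure with at most $4r/\delta$ moves and at most $1+4\ln n/\ln(1/(2\delta))$ queries, after which one of the following holds:*

(i) *the object is found;*

(ii) *no candidate is within distance $r$ of $s$;*

(iii) $|S|<n^{-\delta^2}|S_0|$.

**Proof.** Let $A$ be the set of current candidates within distance $r$ of $s$. Put $\alpha=(\ln n)/r\le\delta$ and $\beta=\delta^2\alpha$, and define

$$\Psi(v)=\frac1\alpha\ln\sum_{z\in A}e^{\alpha d(v,z)}+\frac1\beta\ln\left(\frac1{|S_0|}\sum_{z\in S}e^{\beta(d(v,z)-d(s,z))}\right).$$

Until one of (i)–(iii) holds, move to a neighbor that lowers $\Psi$ by at least $\delta$, and place a query when there is no such neighbor.

Initially $\Psi\le2r$. While the procedure runs, the first term is at least $d(s,v)-r$. The second is at least $-\delta^2(\ln n)/\beta-d(s,v)=-r-d(s,v)$. Hence $\Psi\ge-2r$. Queries do not increase $\Psi$, so there are at most $4r/\delta$ moves.

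Consider a query at $v$ with answer $w$. Let $b$ and $b'$ be the fractions of the two sums that survive it. Hoeffding's lemma gives

$$\ln\big(be^{-\alpha}+(1-b)e^\alpha\big)\le\alpha(1-2b)+\alpha^2/2,$$

and likewise for $b'$ and $\beta$. Before the query we therefore had

$$-\delta<\Psi(w)-\Psi(v)\le2-2b-2b'+\delta,$$

so $b+b'<1+\delta$. If $b\le2\delta$, the query lowers $\Psi$ by at least $\alpha^{-1}\ln(1/(2\delta))$. Otherwise $b'<1-\delta$, and it lowers $\Psi$ by at least $\delta/\beta=1/(\alpha\delta)$, which is larger. The total decrease before the last query is at most $4r$. This bounds the number of queries. □

**Theorem 4.2.** *Let $2\le\lambda\le\sqrt n$, $u=\log n/\log\lambda$ and $\mu=\min\{u,\lambda\}$. Then $Q(n,\lambda)=O(u\log n/\log\mu)$.*

**Proof.** For bounded $\lambda$ use Theorem 3.2. For large $\lambda$ put

$$\delta=\tfrac14\mu^{-1/3},\qquad\rho=\lceil\lambda^{1/3}\rceil,\qquad r_i=\lceil\delta^{-1}\ln n\rceil\rho^i .$$

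First follow the answers for $r_0$ moves, querying every vertex on the way. This finds any object within distance $r_0$ without waste. If it fails, return to $s$ and perform phases $i=1,2,\ldots$ as follows. Apply Lemma 4.1 with $r=r_i$ and return to $s$. If the outcome was (iii), also run a block of length $3r_i$ and accuracy $\frac14$, and return to $s$ again.

An object with $r_{i-1}<d(s,t)\le r_i$ is found by the end of phase $i$. The travel is then $O(r_i/\delta)=O(\lambda^{2/3})\,d(s,t)$, which is at most $\lambda d(s,t)$ for large $\lambda$.

There are at most $3u+1$ phases. The candidate set only shrinks and is never empty, so outcome (iii) occurs at most $\delta^{-2}$ times. The number of queries is thus

$$O\left(\frac{\log n}\delta+\frac{u\log n}{\log\mu}+\frac{\log n}{\delta^2}\right).$$

The middle term dominates, since $\delta^{-2}=16\mu^{2/3}=O(u/\log\mu)$. □

## 5. Lower bounds

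We need networks in which, wherever the searcher goes, one answer suits both a near and a distant object. They are built from a thin tube around the diagonal of $\mathbb Z^L$.

Write $e_i$ for the unit vectors, $\mathbf 1$ for their sum, $\mathbf 1_Y$ for the indicator vector of a set $Y$ of coordinates, and $\|\cdot\|$ for the $\ell_1$ norm. A subset of $\mathbb Z^L$ is regarded as a graph by joining points at distance 1. It is *isometric* if its graph distance is $\|x-y\|$.

Define a staircase $(p^J)_{J\in\mathbb Z}$ by $p^0=0$ and $p^{J}=p^{J-1}+e_i$, where $i\equiv J \pmod L$. Call $J$ an *index* of $x$ if the positive and the negative part of $x-p^J$ both have norm at most $k$. The *tube* $T(L,k)$ is the set of points of $\mathbb Z^L$ that have an index.

The tube is invariant under translation by $\mathbf 1$. It contains $\mathbf 1_Y-\mathbf 1_Z$ whenever $|Y|,|Z|\le k$. Modulo $\mathbf 1$ it has at most

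$$L\binom{L+k}{k}^2\le L\big(e(1+L/k)\big)^{2k}\tag{5.1}$$

points. Two further properties are proved in the Appendix.

**Lemma 5.1.** *$T(L,k)$ is isometric. Every $x\in T(L,k)$ has a coordinate $i=i(x)$ such that $x_i=\min_jx_j$ and $x+e_i\in T(L,k)$.*

Now let $T\subseteq\mathbb Z^L$ be any isometric set that contains 0 and is invariant under translation by $\mathbf 1$. Suppose that $M=L-2k>0$. The *helix* over $T$ is the graph obtained from $T\times\mathbb Z\subseteq\mathbb Z^{L+1}$ by identifying

$$(x+\mathbf 1,a)\quad\text{with}\quad(x,a+M).$$

Thus a full turn through the $L$ coordinates can be replaced by $M$ vertical steps. The root of the helix is $(0,0)$. Minimizing over representatives shows that the distance from $(x,a)$ to $(y,b)$ is

$$\min_{c\in\mathbb Z}\varphi(c),\qquad\varphi(c)=\|y-x-c\mathbf 1\|+|b-a+cM|.\tag{5.2}$$

**Lemma 5.2.** *Let $x$, $x+e_i$ and $y$ belong to $T$, and put $z=y-x$. The neighbor $(x+e_i,a)$ of $(x,a)$ is correct for $(y,b)$ in each of the following cases:*

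(a) *at most $k$ coordinates satisfy $z_j\ge z_i$;*

(b) *at least $k$ coordinates satisfy $z_j<z_i$, and moreover $z_i\ge-1$ and $b-a\ge2M$.*

**Proof.** The step lowers $\varphi(c)$ by 1 for every $c<z_i$, so it suffices to find a minimizer $c<z_i$. Since $\varphi$ is convex, it is enough that $\varphi(z_i)\ge\varphi(z_i-1)$. We have

$$\varphi(z_i)-\varphi(z_i-1)=\#\{j:z_j<z_i\}-\#\{j:z_j\ge z_i\}+\theta,$$

where $|\theta|\le M$, and $\theta=M$ if $b-a+(z_i-1)M\ge0$. In case (a) the right-hand side is at least $(L-2k)-M=0$. In case (b) it is at least $(2k-L)+M=0$. □

We always represent the searcher's position $(x,a)$ with $\min_jx_j=0$. The *height* $a+(M/L)\sum_jx_j$ does not depend on the representative, and changes by at most 1 along an edge. Consequently $a$ is at most the searcher's distance from the root.

Let $\Gamma_R$ be the subgraph induced by the ball of radius $2(R+2L)$ around the root. Distances between vertices within $R+2L$ of the root are the same in $\Gamma_R$ as in the helix, so Lemma 5.2 applies to them. The bound on the height shows that $\Gamma_R$ has at most $4R+8L+1$ vertices for each point of $T$ modulo $\mathbf 1$.

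In the next two theorems $2\le\lambda\le\sqrt n$ and $u=\log n/\log\lambda$. Rounding $\lambda$ up affects only constants, so we take it to be an integer. For bounded $u$ both claims follow from Lemma 2.1, so we take $u$ to be large.

**Theorem 5.3.** $Q(n,\lambda)=\Omega(u\log n/\log u)$.

**Proof.** Put

$$N=\left\lfloor\frac u{12}\right\rfloor,\qquad k=\left\lfloor\frac{\log n}{4\log u}\right\rfloor,\qquad L=(N+2)k,$$

and let $R_0=0$ and $R_j=L(4\lambda)^j$ for $j\ge1$. The network is $\Gamma_{R_N}$ over $T(L,k)$, and $s$ is its root. By (5.1) its size is at most

$$7L^2(4\lambda)^N\big(e(N+3)\big)^{2k}\le7L^2\,n^{1/4}\,n^{1/2}\le n .$$

At $(x,a)$ the tie rule lists $(x+e_{i(x)},a)$ first, whenever this vertex is present. A query with this answer is said to *use* the coordinate $i(x)$.

Suppose that a deterministic policy has stretch $\lambda$ and uses $Nk$ queries. Give it the first-listed neighbor as the answer to every query, until it reaches distance $R_N$ from $s$ or has received $Nk$ answers. At every moment there is a set $Z$ of $k$ unused coordinates. By Lemma 5.2(b), all the answers so far are then the true ones for the object $(-\mathbf 1_Z,R_N+2M)$. The policy must find this object with at most $Nk$ queries. Hence it reaches distance $R_N$ having placed fewer than $Nk$ queries. Fix a set $Z$ of $k$ coordinates that are unused at that time.

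For $0\le j<N$, let period $j$ extend from the first arrival at distance $R_j$ to the first arrival at distance $R_{j+1}$. Some period $j$ contains fewer than $k$ queries. Let $Y$ be the set of coordinates used in it, and consider the object

$$t=(\mathbf 1_Y-\mathbf 1_Z,\;R_j+2M).$$

Take a query at $(x,a)$ that uses $i$, and let $z=\mathbf 1_Y-\mathbf 1_Z-x$. Recall that $x\ge0$ and $x_i=0$.

- If the query precedes period $j$, then $a\le R_j$, $z_i\ge0$, and $z$ is negative on $Z$. Lemma 5.2(b) applies.
- If it belongs to period $j$, then $z_i=1$, and $z$ is positive only on $Y$. Lemma 5.2(a) applies.

So the policy behaves in the same way for $t$ until the end of period $j$, and travels at least $R_{j+1}$. But $d(s,t)\le R_j+2M+2k\le R_j+2L$, and $R_{j+1}>\lambda(R_j+2L)$. This is a contradiction. □

**Theorem 5.4.** $Q(n,\lambda)=\Omega(u^2)=\Omega(u\log n/\log\lambda)$.

**Proof.** Let $L=3\lambda k$ and $C=T(L,k)\cap\{0,1\}^L$. Shortest paths between 0–1 vectors stay in the cube, so $C$ is isometric. Also $x+e_{i(x)}\in C$ for every $x\in C$ other than $\mathbf 1$.

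Take $N$ copies of $C$, and replace each edge of copy $j$ by a path of length $w_j=(6\lambda)^j$. Identify the vertex $\mathbf 1$ of each copy with the vertex 0 of the next, and let $s$ be the vertex 0 of the first. By (5.1) the size is $\lambda^{O(N+k)}$, which is at most $n$ for suitable $N=k=\Omega(u)$.

At $x\ne\mathbf 1$ the tie rule prefers the direction of $x+e_{i(x)}$. Inside the path from $x$ to $x+e_i$ it prefers the direction of $x+e_i$. In either case we say that the answer uses the coordinate being increased.

Put the object at the vertex $\mathbf 1$ of the last copy. All the answers are then the preferred ones. Suppose that at most $k$ queries are placed in copy $j$ before its vertex $\mathbf 1$ is first reached, and let $Y$ be the set of coordinates they use. An object at the vertex $\mathbf 1_Y$ of copy $j$ produces the same answers up to that time. Its distance from $s$ is at most $L\sum_{i<j}w_i+kw_j\le2kw_j$, whereas the searcher travels at least $Lw_j=3\lambda kw_j$. This violates the stretch. Hence more than $k$ queries are placed in each of the $N$ copies. □

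For stretch close to 1 we use a set system familiar from the integrality gap of set covering (see Vazirani, 2001).

**Theorem 5.5.** *For $n^{-1/4}\le\varepsilon\le1$, $Q(n,1+\varepsilon)=\Omega(\varepsilon^{-1}\log^2n)$.*

**Proof.** For $\varepsilon>\frac14$ use Theorem 5.4 with $\lambda=2$. Otherwise put $m=\lfloor1/(4\varepsilon)\rfloor$, $k=\lfloor(\log n)/16\rfloor$ and $L=m2^k$. Identify $\{1,\ldots,L\}$ with $m$ disjoint copies of $\mathbb F_2^k$. Let $\mathcal Z$ consist of the sets $\{x:\langle y,x\rangle=1\}$, $y\ne0$, taken in each copy. There are at most $L$ such sets, each of size $L/(2m)$. A set that meets all of them must span every copy, so it has at least $mk$ elements.

A *section* of scale $w$ has a spine $v_0,\ldots,v_L$, in which $v_{j-1}$ is joined to $v_j$ by a path of length $w$. This path, without $v_j$, is called segment $j$. For each $Z\in\mathcal Z$ there is a vertex $t_Z$, joined to every $v_j$ by a separate path, a *spoke*, of length $wf_Z(j)$, where

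$$f_Z(j)=2L-j+2\,|Z\cap\{1,\ldots,j\}|.$$

We have $L\le f_Z\le3L$ and $|f_Z(j)-f_Z(j-1)|=1$. Hence the spine is a shortest path and $d(v_j,t_Z)=wf_Z(j)$.

Join sections of scales $2,4,\ldots,2^k$ by placing their spines end to end, starting at $s$. The size is at most $16L^32^k\le n$. The tie rule prefers the forward direction on a spine, and the direction of the spine on a spoke.

Put the object at the end of the last spine. Fix a section, of scale $w$, and follow the search until it first reaches the vertex $v_L$ of this section. Up to then it agrees with the search for an object at $v_L$, for which the permitted waste is at most $2\varepsilon Lw<Lw$. So the searcher never goes as deep as $Lw/2$ into a spoke of this section. At smaller depths on a spoke of $Z'$, the direction of the spine is correct for $v_L$ and for every $t_Z$ with $Z\ne Z'$. Indeed, going back reaches any spine vertex of the section within $3Lw/2$ moves, and going through $t_{Z'}$ takes at least that long.

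Assign the element $j$ to a query in segment $j$, and any element of $Z'$ to a query on a spoke of $Z'$. If fewer than $mk$ queries are placed in the section, some $Z\in\mathcal Z$ contains no assigned element. For $j\notin Z$ the forward direction in segment $j$ is correct for $t_Z$. So an object at $t_Z$ produces the same answers, and the searcher again goes to $v_L$. This wastes at least

$$w\big(L+f_Z(L)-f_Z(0)\big)=Lw/m\ge4\varepsilon Lw,$$

although $d(s,t_Z)\le3Lw$. Hence each of the $k$ sections receives at least $mk$ queries. □

Theorems 3.2, 4.2 and 5.3–5.5 together give the main result.

**Theorem 5.6.** *The estimates (1.1) and (1.2) hold uniformly in their stated ranges.*

**Corollary 5.7.** *There is a constant $K_0$ such that, for $K_0\le K\le\sqrt{\log n}$, the least stretch that deterministic policies can guarantee on all networks with $K\log n$ queries is $n^{\Theta(1/(K\log K))}$.*

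**Proof.** When $u=O(K\log K)$ and $n$ is large, $\lambda=n^{1/u}$ exceeds $u$, and (1.2) gives $Q(n,\lambda)/\log n=\Theta(u/\log u)$. This is below $K$ if $u$ is a small constant multiple of $K\log K$, and above $K$ if it is a large one. Finally, $Q$ is nonincreasing in $\lambda$. □

For uninformed randomized policies, Theorems 2.3 and 4.2 show that the best stretch with $K\log n$ queries is also a power of $n$ when $K$ is a large constant. The exact dependence of that exponent on $K$ is left open.

## Appendix

**Proof of Lemma 5.1.** Write $T=T(L,k)$.

(i) To show that $T$ is isometric, let $x\ne y$ in $T$ have indices $J\le J'$, respectively. By induction on $\|x-y\|$, it suffices to move one of them a unit step towards the other within $T$.

If some step of $x$ towards $y$ also approaches $p^J$, then $J$ remains an index and we are done. The same holds for $y$ and $p^{J'}$. Suppose that there is no such step. Then $x_i>y_i$ would imply $p^{J'}_i\le y_i<x_i\le p^J_i$, which is impossible. So on the set $D$ of coordinates where $x$ and $y$ differ,

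$$p^J_i\le x_i<y_i\le p^{J'}_i .$$

Let $I$ be the least integer above $J$ such that $p^I_i>x_i$ for some $i\in D$. Then $I\le J'$, this $i$ is unique, and $p^I_i=x_i+1$. Put $x'=x+e_i$. The positive part of $x'-p^I$ is at most that of $x-p^J$ in every coordinate. The negative part of $x'-p^I$ vanishes on $D$, and outside $D$ it is at most that of $y-p^{J'}$. Hence $I$ is an index of $x'$.

(ii) Let $x$ have index $J$. If some smallest coordinate $i$ of $x$ has $x_i<p^J_i$, then $x+e_i$ has index $J$.

Otherwise $\min x\ge\min p^J$. The coordinates of $p^J$ differ by at most 1, so any $j$ with $x_j<p^J_j$ would be a smallest coordinate of $x$. Therefore $x\ge p^J$. Increase $J$ as far as this inequality permits; it remains an index. The coordinate $i$ of the next step of the staircase then satisfies $x_i=p^J_i=\min p^J\le\min x$. Moreover $x+e_i-p^{J+1}=x-p^J$, so $x+e_i\in T$. □

For Theorem 2.3, fix an integer $B\ge4$ and put

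$$m=\left\lfloor\frac{\log n}{4B^2}\right\rfloor,\qquad L=mB^2,\qquad k=mB,\qquad q=\left\lfloor\frac m{200}\right\rfloor .$$

We use the helix over $T=\{x\in\mathbb Z^L:\max x-\min x\le1\}$, which has fewer than $2^L$ points modulo $\mathbf 1$. This set is isometric. Indeed, if $x,y\in T$ and $x_j<y_j$ for some $j$, then $x_i<y_i$ for some smallest coordinate $i$ of $x$, and $x+e_i\in T$.

Split the coordinates into $m$ groups of size $B^2$. Draw $Z$ by including each group independently with probability $\zeta=2/B$. Then draw $Y$ by including each coordinate outside $Z$ independently with probability $\pi=1/(4B)$. Call the pair *good* if

$$|Y|\le k/2\qquad\text{and}\qquad 3k/2\le|Z|\le3k .$$

Since $E|Y|\le k/4$ and $E|Z|=2k$, the law of large numbers shows that the pair is good with probability at least $\frac12$ for large $n$. In a good pair $Z$ has at most $3m/B$ groups, so there are at most $(eB/3)^{3m/B}\le B^{3m/B}$ possibilities for it.

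For a position $(x,a)$, let $A$ be the set of zero coordinates of $x$. Its *preferred neighbor* is $(x+e_i,a)$, where $i$ is the least element of $A$ if $|A|\le k/2$, and the least element of $A\cap Y$ otherwise. The position is *blocked* if $|A|>k/2$ and $A\cap Y$ is empty.

**Lemma A.1.** *Let $(Y,Z)$ be good. At any unblocked position within distance $R$ of the root, the preferred neighbor is correct both for $(\mathbf 1_Y,0)$ and for $(-\mathbf 1_Z,R+2M)$.*

**Proof.** Use the notation of Lemma 5.2. Suppose first that $|A|\le k/2$. For the first object $z_i\ge0$, and $z$ is nonnegative only on $A\cup Y$, so (a) holds. For the second $z_i\ge-1$, and $z=-2$ on $Z\setminus A$, so (b) holds.

If $|A|>k/2$, then $i\in Y$. For the first object $z_i=1$, and $z$ is positive only on $Y$, so (a) holds. For the second $z_i=0$, and $z$ is negative on $Z$, so (b) holds. □

**Lemma A.2.** *Let $(Y,Z)$ be drawn conditionally on being good. Suppose that a procedure adaptively names at most $q$ positions, and learns about the pair only by being told their preferred neighbors. The probability that it names a blocked position is at most $\frac14$.*

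**Proof.** First draw the pair without conditioning, and stop the procedure at the first blocked position. When $|A|>k/2$, compute the answer by inspecting the coordinates of $A$ in increasing order until one in $Y$ is met. Let $I$ be the number of distinct coordinates inspected, and $H\le q$ the number of them in $Y$.

Let $I_g$ and $H_g$ be the contributions of group $g$. Condition on the other groups and on the procedure's random choices. If $g\subseteq Z$, then $I_g$ equals a constant $\nu\le B^2$. Let $E'$ denote expectation given that $g$ is outside $Z$. In that case each newly inspected coordinate of $g$ is in $Y$ with probability $\pi$, so $E'H_g=\pi E'I_g$. Until an element of $Y\cap g$ is met, the procedure behaves as it does when $g\subseteq Z$. By concavity,

$$E'H_g\ge1-(1-\pi)^\nu\ge\frac\nu{B^2}\left(1-(1-\pi)^{B^2}\right)\ge\frac\nu{2B^2}.$$

Since $EH_g=(1-\zeta)E'H_g$, it follows that

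$$EI_g=\zeta\nu+(1-\zeta)E'I_g\le\left(\frac{2B^2\zeta}{1-\zeta}+\frac1\pi\right)EH_g\le12B\,EH_g .$$

Thus $EI\le12Bq$. Naming a blocked position implies $I>k/2$, which has probability at most $24q/m<\frac18$. Conditioning on a good pair at most doubles this probability. □

**Proof of Theorem 2.3.** Put

$$N=\left\lfloor\frac{B^3}{3\log B}\right\rfloor,\qquad\lambda=\lfloor n^{1/(4N)}\rfloor,\qquad R_j=L(20\lambda)^j\quad(j\ge0).$$

The *exits* of $\Gamma_{R_j}$ are the vertices $(-\mathbf 1_Z,R_j+2M)$, where $Z$ occurs in a good pair. Their distance from the root is at most $R_j+2L$, and their height shows that it exceeds $R_j$.

Start with one copy of $\Gamma_{R_1}$, rooted at $s$. For $j<N$, attach to every exit of every copy of $\Gamma_{R_j}$ a new copy of $\Gamma_{R_{j+1}}$ by its root. There are at most $NB^{3mN/B}\le N2^L\le Nn^{1/4}$ copies, each with at most $5\cdot2^LR_N$ vertices. For fixed $B$ the total is $O(n^{3/4}\log n)$, which is at most $n$.

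Draw independent good pairs $(Y_j,Z_j)$, $j=1,\ldots,N$. The sets $Z_j$ select a chain of $N$ copies. Put the object at the exit $Z_N$ of the last one. In the $j$-th copy of the chain, at unblocked positions within $R_j$ of its root, let the tie rule list first the preferred neighbor determined by $Y_j$. Apart from this, use an order fixed in advance.

Take an uninformed policy with stretch $\lambda$. Fix $j$ and condition on the earlier pairs. Follow the search until the first of three events in the $j$-th copy:

1. the searcher reaches distance $R_j$ from its root;
2. a query is placed at a blocked position;
3. $q$ queries have been answered at unblocked positions.

One of them occurs almost surely, since the object is at or beyond an exit. Until then the searcher learns about $(Y_j,Z_j)$ only through preferred neighbors. By Lemma A.2, event 2 comes first with probability at most $\frac14$.

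Now keep the tie rule and move the object to the vertex $(\mathbf 1_{Y_j},0)$ of the $j$-th copy. The search is unchanged up to the first event. Inside the copy this follows from Lemma A.1. Outside it, the root of the copy separates the searcher from both locations, so the correct neighbors are the same. The new location is at distance at most

$$k+\sum_{1\le i<j}(R_i+2L)\le5R_{j-1}$$

from $s$. The expected travel is therefore at most $5\lambda R_{j-1}=R_j/4$. By Markov's inequality, event 1 comes first with probability at most $\frac14$.

Hence event 3 comes first with probability at least $\frac12$. Summing over $j$, the original search places at least

$$\frac{Nq}2=(1-o(1))\frac{N}{1600B^2}\log n$$

queries in expectation, and the same is true for some fixed choice of the pairs. Since $N/B^2\to\infty$ as $B\to\infty$, we can choose $B$ so that this exceeds $K\log n$. The theorem follows with $c=1/(5N)$. □
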